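\documentclass{ifacconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Int}[1]{\operatorname{int}(#1)}
\newcommand{\ellipsoid}[2]{\operatorname{E}(#1,#2)}
\newcommand{\unitball}{\operatorname{B}(\vect 0,1)}
\newcommand{\lcp}{\ell_{\vect c,\m P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\qed}{$\blacksquare$}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Scalar Test for the Inclusion of Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Calbert, Egidio and Jungers that
decides the inclusion of an ellipsoid in the unit ball from the supremum
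of a function of one variable. The original proof rests on strong duality
for a nonconvex quadratic program. The present one completes a square and
applies the intermediate value theorem once. Classical arguments try to
make the completed squares vanish, which is not always possible and leads
to a separate ``hard case''. We set each square equal to $\varepsilon^2$
instead, which is possible for every ellipsoid. The proof uses no duality
theorem, optimality condition, convexity argument or perturbation of the
data, and it has no hard case.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Ellipsoids serve in control and estimation as invariant sets, as bounds on
reachable states and as models of uncertainty \citep{boyd1994}. A safety or
invariance requirement then often amounts to one ellipsoid lying inside
another. \citet[Thm.~1]{calbert2022} showed that, once the outer ellipsoid
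is normalized to the unit ball, this question is settled by comparing the
supremum of an explicit scalar function with $-1$. Their fast inclusion
algorithm is built on this result.

The purpose of this note is to prove that theorem, in full, by simpler
means. The contributions are the following:
\begin{itemize}[leftmargin=*]
\item we exhibit a curve that crosses the boundary of the ellipsoid,
whatever its center and shape, at a point where the gap between the
squared norm and its scalar upper bound has a prescribed positive value.
The theorem follows at once.
\item we deduce that a single monotone equation, which always has a root,
supplies a certificate for strict inclusion as well as for non-inclusion.
\end{itemize}

\textbf{Literature Review:}
The proof of \citet{calbert2022} quotes strong duality for quadratic
programs with one constraint \citep[App.~B]{boyd2004}, and then computes
the dual function using pseudo-inverses. The quoted result carries the
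difficulty. It is a form of the S-lemma, usually derived from a convexity
theorem for quadratic maps and a separation argument \citep{polik2007}.
The later inclusion criterion of \citet[Thm.~13]{kulmburg2024} relies on
it too.

Maximizing the norm over an ellipsoid is a trust-region subproblem, for
which the absence of a duality gap is well known \citep{stern1995}. That
literature offers four more direct routes to the theorem.
\begin{enumerate}[leftmargin=*]
\item One solves the \emph{secular equation} for the multiplier
\citep{forsythe1965,more1983}. In the \emph{hard case} it has no root in
the relevant open interval, and a second construction, with a singular
system and an eigenvector, is required.
\item One perturbs the data to leave the hard case, solves the perturbed
problem, and transfers the primal and dual values back to the original
data. See \citet{chen2013} and, for cubic regularization,
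\citet{nesterov2006}.
\item One applies the Lagrange multiplier rule at a maximizer, shows by a
density argument on chords that the Hessian of the Lagrangian is
semidefinite, and then evaluates the dual function. These optimality
conditions are due to \citet{gay1981} and \citet{sorensen1982}.
\item One proves that a convex relaxation is exact and then applies convex
duality to it. For such relaxations, see
\citet{bental1996,honguyen2017,chancelier2026}.
\end{enumerate}

The work closest to ours is \citet[Sec.~3]{more1983}. Up to notation,
identity~\eqref{eq:gap} below is the one they use to show that a boundary
point with a small residual is nearly optimal. The use of the intermediate
value theorem comes from route~(1), and the idea of creating a pole by
means of a small parameter comes from route~(2). What we add, and have not
found in earlier work, is the curve~\eqref{eq:curve}: the residual is fixed
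first, and the multiplier is found afterwards.

\textbf{Notations:}
Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm,
and $\unitball$ is the closed unit ball of $\R^n$. We write
$\m P\succ\m 0$ when $\m P$ is symmetric positive definite, and
$\mathcal S(\vect v)=\{i: v_i\neq0\}$. A set $S$ has interior $\Int{S}$
and boundary $\partial S$.

\textbf{Outline:}
Section~\ref{sec:prelim} expresses inclusion through a maximal norm.
Section~\ref{sec:main} proves the theorem and draws two consequences.
Section~\ref{sec:example} follows the construction on an instance of the
hard case.

\section{Preliminary Results}\label{sec:prelim}
\subsection{Inclusion and Contact}
For $\vect c\in\R^n$ and $\m P\succ\m 0$, let
\[
\ellipsoid{\vect c}{\m P}\coloneqq
\{\vect x\in\R^n:(\vect x-\vect c)^\top\m P(\vect x-\vect c)\le1\}.
\]
As in \citet{calbert2022}, $\mathcal E\subseteq_0\mathcal E_0$ means that
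$\mathcal E\subseteq\mathcal E_0$ and that there is a \emph{contact
point}, that is, a point of $\partial\mathcal E\cap\partial\mathcal E_0$.

\subsection{The Farthest Point}
Since $\mathcal E=\ellipsoid{\vect c}{\m P}$ is compact, we may define
\begin{equation}\label{eq:rho}
\rho\coloneqq\max_{\vect x\in\mathcal E}\|\vect x\|^2 .
\end{equation}

\begin{lemma}\label{lem:rho}
We have $\mathcal E\subset\Int{\unitball}$ if and only if $\rho<1$, and
$\mathcal E\subseteq_0\unitball$ if and only if $\rho=1$.
\end{lemma}
\begin{pf}
The first claim is immediate, as is the equivalence of
$\mathcal E\subseteq\unitball$ with $\rho\le1$. Under this inclusion,
interior points of $\mathcal E$ have norm less than one, so the contact
points are exactly the points of $\mathcal E$ of norm one.\hfill\qed
\end{pf}

\section{Main results}\label{sec:main}
\subsection{A Direct Proof of the Inclusion Test}
Write $\m P=\m V\operatorname{diag}(\lambda_1,\dots,\lambda_n)\m V^\top$,
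with $\m V$ orthogonal and $0<\lambda_1\le\dots\le\lambda_n$, and put
$\bar{\vect c}=\m V^\top\vect c$. The function of \citet{calbert2022} is
\begin{equation}\label{eq:ell}
\lcp(\beta)\coloneqq-\beta-\sum_{i\in\mathcal S(\bar{\vect c})}
\bar c_i^2\,\frac{\lambda_i\beta}{\lambda_i\beta-1}.
\end{equation}
Its domain $\mathcal I_{\m P}$ is $(1/\lambda_1,\infty)$, together with
the endpoint $1/\lambda_1$ if no denominator in~\eqref{eq:ell} vanishes
there. Thus $\lcp$ is continuous on $\mathcal I_{\m P}$. Changing the sign
of a column of $\m V$ affects neither the function nor its domain, so we
take all $\bar c_i\ge0$.

\begin{theorem}\label{th:main}
Let $\vect c\in\R^n$ and $\m P\succ\m 0$, and let $\lcp^*$ be the supremum
of $\lcp$ over $\mathcal I_{\m P}$. Then $\lcp^*=-\rho$. In particular,
\begin{align*}
\ellipsoid{\vect c}{\m P}\subset\Int{\unitball}
&\iff\lcp^*>-1,\\
\ellipsoid{\vect c}{\m P}\subseteq_0\unitball
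&\iff\lcp^*=-1.
\end{align*}
\end{theorem}

\begin{pf}
Write $\vect x=\vect c+\m V\vect y$. Then
$\|\vect x\|^2=\sum_i(\bar c_i+y_i)^2$, and $\vect x\in\mathcal E$ if and
only if $q(\vect y)\coloneqq\sum_i\lambda_iy_i^2\le1$. For
$\beta>1/\lambda_1$, put $d_i=\sqrt{\lambda_i\beta-1}>0$. Summing
\[
\Big(d_iy_i-\frac{\bar c_i}{d_i}\Big)^2
=\lambda_i\beta y_i^2
+\bar c_i^2\frac{\lambda_i\beta}{\lambda_i\beta-1}-(\bar c_i+y_i)^2
\]
over $i=1,\dots,n$ gives
\begin{equation}\label{eq:gap}
\begin{split}
-\lcp(\beta)-\|\vect x\|^2={}&\beta\big(1-q(\vect y)\big)\\
&+\sum_{i=1}^n\Big(d_iy_i-\frac{\bar c_i}{d_i}\Big)^2 .
\end{split}
\end{equation}
The right-hand side is nonnegative for $\vect x\in\mathcal E$. Hence
$\lcp\le-\rho$ on $(1/\lambda_1,\infty)$ and, by continuity, on
$\mathcal I_{\m P}$.

Now fix $\varepsilon>0$, and make every square in the sum
in~\eqref{eq:gap} equal to $\varepsilon^2$ by taking
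\begin{equation}\label{eq:curve}
y_i(\beta)=\frac{\bar c_i}{d_i^2}+\frac{\varepsilon}{d_i},
\qquad i=1,\dots,n.
\end{equation}
The function $q(\vect y(\beta))$ is continuous on $(1/\lambda_1,\infty)$.
It tends to $0$ as $\beta\to\infty$, and to $\infty$ as
$\beta\downarrow1/\lambda_1$ because $y_1\ge\varepsilon/d_1$. So it equals
$1$ for some $\beta$. The corresponding point $\vect x$ lies in
$\mathcal E$, and~\eqref{eq:gap} reads
\begin{equation}\label{eq:exact}
\lcp(\beta)=-\|\vect x\|^2-n\varepsilon^2\ge-\rho-n\varepsilon^2 .
\end{equation}
As $\varepsilon$ is arbitrary, $\lcp^*=-\rho$, and Lemma~\ref{lem:rho}
gives both equivalences.\hfill\qed
\end{pf}

\begin{remark}
For $\varepsilon=0$, the equation $q(\vect y(\beta))=1$ is the classical
secular equation. Its left-hand side loses the pole at $1/\lambda_1$ when
$\vect c$ is orthogonal to all the longest axes of $\mathcal E$, and this
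is the source of the hard case. The term $\varepsilon/d_i$ restores the
pole, while its cost in~\eqref{eq:gap} is exactly $\varepsilon^2$ for
every $\beta$. We therefore need no information on where the root lies or
on how it behaves as $\varepsilon\to0$. The steps that route~(1) spends on
its easy case alone now cover all ellipsoids, including those with
$\vect c=\vect 0$ or with repeated eigenvalues. Since $\vect c$ and $\m P$
never change, the transfer step of route~(2) is absent as well. The
argument does not produce an exact maximizer, but the theorem does not ask
for one.\hfill$\triangle$
\end{remark}

\subsection{Consequences of Theorem~\ref{th:main}}
The equality $\lcp^*=-\rho$ yields the test for two arbitrary ellipsoids,
and also the optimal scaling of the outer one. Both are due to
\citet[Lemma~1 and Cor.~2]{calbert2022}.

\begin{corollary}\label{cor:general}
Let $\mathcal E=\ellipsoid{\vect c}{\m P}$ and
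$\mathcal E_0=\ellipsoid{\vect c_0}{\m P_0}$, where
$\m P_0=\m L_0\m L_0^\top$ with $\m L_0$ invertible. Put
\[
\tilde{\vect c}=\m L_0^\top(\vect c-\vect c_0),\quad
\tilde{\m P}=\m L_0^{-1}\m P\m L_0^{-\top},\quad
\gamma=-\ell^*_{\tilde{\vect c},\tilde{\m P}}.
\]
Then $\mathcal E\subset\Int{\mathcal E_0}$ if and only if $\gamma<1$, and
$\mathcal E\subseteq_0\mathcal E_0$ if and only if $\gamma=1$. Moreover,
$\gamma>0$ and
$\mathcal E\subseteq_0\ellipsoid{\vect c_0}{\gamma^{-1}\m P_0}$.
\end{corollary}
\begin{pf}
The affine bijection $T(\vect x)=\m L_0^\top(\vect x-\vect c_0)$ preserves
interiors and boundaries. It maps $\mathcal E_0$ onto $\unitball$ and
$\mathcal E$ onto $\ellipsoid{\tilde{\vect c}}{\tilde{\m P}}$.
Theorem~\ref{th:main} thus gives the two equivalences and
$\gamma=\max_{\vect x\in\mathcal E}\|T(\vect x)\|^2>0$. For the last
claim, apply Lemma~\ref{lem:rho} to the image of $\mathcal E$ under
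$\gamma^{-1/2}T$, a map that sends
$\ellipsoid{\vect c_0}{\gamma^{-1}\m P_0}$ onto $\unitball$.\hfill\qed
\end{pf}

The construction also provides explicit certificates.

\begin{corollary}\label{cor:certificate}
For each $\varepsilon>0$, the equation $q(\vect y(\beta))=1$, with
$\vect y$ given by~\eqref{eq:curve}, has exactly one root
$\beta_\varepsilon>1/\lambda_1$. The point
$\vect x_\varepsilon=\vect c+\m V\vect y(\beta_\varepsilon)$ of
$\mathcal E$ satisfies
\begin{equation}\label{eq:bracket}
\|\vect x_\varepsilon\|^2\le\rho\le-\lcp(\beta_\varepsilon)
=\|\vect x_\varepsilon\|^2+n\varepsilon^2 .
\end{equation}
If $n\varepsilon^2<|\rho-1|$, then either $\lcp(\beta_\varepsilon)>-1$,
which certifies $\mathcal E\subset\Int{\unitball}$, or
$\|\vect x_\varepsilon\|>1$, which certifies
$\mathcal E\not\subseteq\unitball$.
\end{corollary}
\begin{pf}
The existence of the root and~\eqref{eq:bracket} were shown in the proof
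of Theorem~\ref{th:main}. The root is unique because each $y_i(\beta)$ is
positive and strictly decreasing. Finally, \eqref{eq:bracket} places
$\rho$ in an interval of length $n\varepsilon^2$, which lies strictly on
one side of $1$ when $n\varepsilon^2<|\rho-1|$.\hfill\qed
\end{pf}

\section{Numerical Example}\label{sec:example}
Take $\m P=\operatorname{diag}(2,18)$ and $\vect c=(0,\,2/3)^\top$, so that
\[
\lcp(\beta)=-\beta-\frac{8\beta}{18\beta-1},\qquad
\mathcal I_{\m P}=[1/2,\infty).
\]
This is a hard case. For $\varepsilon=0$ and $\beta>1/2$ we have
$q(\vect y(\beta))=8/(18\beta-1)^2<1/8$, so the classical curve never
reaches $\partial\mathcal E$. For $\varepsilon>0$, the equation of
Corollary~\ref{cor:certificate} is
\[
\frac{2\varepsilon^2}{2\beta-1}
+18\Big(\frac{2}{3(18\beta-1)}
+\frac{\varepsilon}{\sqrt{18\beta-1}}\Big)^2=1 .
\]
The second term is at most $18(1/12+\varepsilon/\sqrt8)^2$, which tends to
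$1/8$ as $\varepsilon\to0$. The first term must then stay away from zero,
which forces $\beta_\varepsilon\to1/2$. It follows that $y_2\to1/12$ and
$2y_1^2\to7/8$, so $\vect x_\varepsilon$ tends to the unit vector
$(\sqrt7/4,\,3/4)^\top$. By~\eqref{eq:bracket}, $\rho=1$. The ellipse thus
touches the unit circle from inside, in agreement with $\lcp(1/2)=-1$.

\section{Conclusion and Future Work}
The inclusion test of Calbert, Egidio and Jungers follows from one
sum-of-squares identity, evaluated at a point where an explicit curve
crosses the boundary of the ellipsoid. Asking for a small positive gap,
instead of a zero gap, is what guarantees the crossing. We have not studied
the equation of Corollary~\ref{cor:certificate} in floating-point
arithmetic, and its merits as a numerical method remain to be assessed.

\begin{thebibliography}{99}

\bibitem[Ben-Tal and Teboulle(1996)]{bental1996}
A.~Ben-Tal and M.~Teboulle. Hidden convexity in some nonconvex
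quadratically constrained quadratic programming.
\emph{Math. Program.}, 72:51--63, 1996.

\bibitem[Boyd et~al.(1994)]{boyd1994}
S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan.
\emph{Linear Matrix Inequalities in System and Control Theory}.
SIAM, 1994.

\bibitem[Boyd and Vandenberghe(2004)]{boyd2004}
S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}.
Cambridge University Press, 2004.

\bibitem[Calbert et~al.(2022)]{calbert2022}
J.~Calbert, L.~N. Egidio, and R.~M. Jungers. An efficient method to verify
the inclusion of ellipsoids. arXiv:2211.06237, 2022.

\bibitem[Chancelier and De~Lara(2026)]{chancelier2026}
J.-P. Chancelier and M.~De~Lara. Conditional infimum, hidden convexity and
S-procedure. arXiv:2609.24661, 2026.

\bibitem[Chen and Gao(2013)]{chen2013}
Y.~Chen and D.~Y. Gao. Global solutions to large-scale spherical
constrained quadratic minimization via canonical dual approach.
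arXiv:1308.4450, 2013.

\bibitem[Forsythe and Golub(1965)]{forsythe1965}
G.~E. Forsythe and G.~H. Golub. On the stationary values of a
second-degree polynomial on the unit sphere.
\emph{J. Soc. Indust. Appl. Math.}, 13:1050--1068, 1965.

\bibitem[Gay(1981)]{gay1981}
D.~M. Gay. Computing optimal locally constrained steps.
\emph{SIAM J. Sci. Stat. Comput.}, 2:186--197, 1981.

\bibitem[Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan(2017)]{honguyen2017}
N.~Ho-Nguyen and F.~K{\i}l{\i}n\c{c}-Karzan. A second-order cone based
approach for solving the trust-region subproblem and its variants.
\emph{SIAM J. Optim.}, 27:1485--1512, 2017.

\bibitem[Kulmburg et~al.(2024)]{kulmburg2024}
A.~Kulmburg, L.~Sch\"afer, and M.~Althoff. Approximability of the
containment problem for zonotopes and ellipsotopes.
arXiv:2404.11185, 2024.

\bibitem[Mor\'e and Sorensen(1983)]{more1983}
J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region step.
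\emph{SIAM J. Sci. Stat. Comput.}, 4:553--572, 1983.

\bibitem[Nesterov and Polyak(2006)]{nesterov2006}
Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and
its global performance. \emph{Math. Program.}, 108:177--205, 2006.

\bibitem[P\'olik and Terlaky(2007)]{polik2007}
I.~P\'olik and T.~Terlaky. A survey of the S-lemma.
\emph{SIAM Rev.}, 49:371--418, 2007.

\bibitem[Sorensen(1982)]{sorensen1982}
D.~C. Sorensen. Newton's method with a model trust region modification.
\emph{SIAM J. Numer. Anal.}, 19:409--426, 1982.

\bibitem[Stern and Wolkowicz(1995)]{stern1995}
R.~J. Stern and H.~Wolkowicz. Indefinite trust region subproblems and
nonsymmetric eigenvalue perturbations.
\emph{SIAM J. Optim.}, 5:286--313, 1995.

\end{thebibliography}
\end{document}
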